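\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\title{Low-rank tensor structure of fractional problems in the maximum norm, with sharp ranks for the Laplacian on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $\cA$ is a positive definite Kronecker sum with $d$ terms and $c$ has low rank, then $\cA^{-\alpha}c$, $0<\alpha\le1$, has approximants of accuracy $\epsilon$ in the Frobenius norm whose ranks are $\mathcal O(L^2)$, with $L=\log(1/\epsilon)$, for every $d$. We show that this fails for pointwise accuracy, and we find the correct order for the Dirichlet Laplacian on $(0,1)^d$. Errors are measured in the maximum norm, relative to $\norm{\cA^{-\alpha}}_\infty\norm{c}_\infty$. For complex right hand sides of Tensor-Train (TT) rank two, the worst-case TT rank is of exact order $L^2\sqrt{1+d/L}$, for all $d\ge2$ and all $\epsilon$ below a threshold that depends only on $\alpha$. For real separable right hand sides, the CP and TT ranks are $\mathcal O(L^2\log(2+d/L))$. The right hand side $c=1$ attains this order once $\epsilon$ is below a fixed negative power of $\log 2d$. Both rates are achieved by explicit exponential sums. The first upper bound holds for every Kronecker sum of generators of sub-Markov kernels that are uniformly analytic in the maximum norm and whose product decays in time, with no symmetry assumption.
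\end{abstract}

\section{Introduction}

This paper is about the solution $u$ of $\cA^\alpha u=c$, where $0<\alpha\le1$ and
\begin{equation}\label{eq:kronsum}
\cA=\bigoplus_{i=1}^dA_i=A_1\otimes I\otimes\dots\otimes I+\dots+I\otimes\dots\otimes I\otimes A_d .
\end{equation}
The main examples are the Dirichlet Laplacian on $(0,1)^d$ and its finite difference discretization. For large $d$ one can store $u$ only in a compressed format. The basic question is how large the ranks of $u$ must be when those of $c$ are small.

In Hilbert norms the answer does not depend on $d$. The operator $e^{-t\cA}$ is a Kronecker product. Hence an exponential sum that approximates $\xi^{-\alpha}$ on $[1,\infty)$ yields an approximant of $u$ whose ranks exceed those of $c$ by a factor $\mathcal O(L^2)$. Here and below,
\[
L:=\log(1/\epsilon),
\]
and $\epsilon$ is the accuracy. For $\alpha=1$ this approach is developed in \cite{grasedyck,ghk,bh,ddgs}, and bounds through Zolotarev numbers are in \cite{shi}. The sharp rate of the scalar problem is treated in \cite{gaussian}. Casulli and Robol \cite{cr} cover $0<\alpha<1$ and unbounded operators in the CP, Tucker and Tensor-Train (TT) formats. They suggest that other tools should give better bounds in the last two. Results beyond Kronecker sums, such as \cite{ku,gmsu}, also use Hilbert norms.

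In high dimension these norms say little about the values of $u$. Take the Laplacian on the cube and $c=1$. We shall see that $u$ is of order $(\log d)^{-\alpha}$ at the center. The approximant in \cite{cr} is a fixed exponential sum, rescaled by the smallest eigenvalue $\pi^2d$, so it is $\mathcal O(d^{-\alpha})$ at every point. For any fixed number of terms, its relative error at the center therefore tends to one as $d\to\infty$. Yet point values are often what one wants. For $\alpha=1$ they are mean exit times.

Known results give only crude pointwise bounds. On a grid with $n^d$ points, passing through the Frobenius norm replaces $L$ by $L+d\log n$. The Banach space estimates of \cite{ghk} depend on resolvent bounds for the whole operator, and these deteriorate with $d$. Entrywise bounds by random embeddings \cite{ut,budzinskiy} are of order $\epsilon^{-2}$. Entrywise bounds for tensors such as $1/(x+y+z)$, as in \cite{dks}, correspond to diagonal $A_i$. We know of no earlier lower bound that grows with $d$ for the uniform approximation of $u$.

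In this work the tolerance is $\epsilon\norm{\cA^{-\alpha}}_\infty\norm{c}_\infty$ in the maximum norm. We prove the following.
\begin{itemize}
\item Suppose that the $e^{-tA_i}$ have sub-Markov kernels that are uniformly bounded in a sector of complex times, and that $e^{-t\cA}$ decays (Definition~\ref{def:adm}). Then an exponential sum with $\mathcal O(L^2\sqrt{1+d/L})$ terms meets the tolerance for every $c$ (Theorem~\ref{thm:general}).
\item For the Laplacian on the cube, no CP or TT approximant can improve this order. For all $d\ge2$ and $\epsilon\le\epsilon_0(\alpha)$, some complex $c$ of TT rank at most two, depending on $d$ and $\epsilon$, requires ranks of order $L^2\sqrt{1+d/L}$ (Theorem~\ref{thm:lower}).
\item For the same operator and real separable $c$, a sum with $\mathcal O(L^2\log(2+d/L))$ terms suffices (Theorem~\ref{thm:real}). For $c=1$ and $\epsilon\le(\log2d)^{-C}$, with $C=C(\alpha)$, this is the exact order of the CP and TT ranks (Theorem~\ref{thm:one}).
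\item Under the assumptions of the first item, multilinear ranks grow only by a factor $\mathcal O(L(L+\log d))$ (Theorem~\ref{thm:ranks}).
\end{itemize}
Thus, in the maximum norm, the improvement suggested in \cite{cr} does occur for the Tucker format. For the TT format, exponential sums are optimal up to a constant in the cases above, provided that their nodes are adapted to $d$.

Section~\ref{sec:expsums} constructs the exponential sums, and Section~\ref{sec:lowrank} derives the rank bounds. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:concl} lists what remains open.

\section{Exponential sums}\label{sec:expsums}

From now on $\norm{\cdot}$ is the supremum norm of a bounded measurable function, or the operator norm that it induces. We assume $0<\alpha\le1$, $d\ge2$ and $L\ge2$. For $0<\omega\le\pi/2$ we put $\Sigma_\omega=\{z\ne0:|\arg z|<\omega\}$.

\subsection{Admissible operators}

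\begin{definition}\label{def:adm}
Let $M\ge1$. An \emph{$(\omega,M)$-density} on a $\sigma$-finite measure space is a measurable function $p_z(y)$, holomorphic in $z\in\Sigma_\omega$ for each $y$, such that
\[
p_t\ge0,\quad \int p_t(y)\,dy\le1\quad(t>0),\qquad \int|p_z(y)|\,dy\le M\quad(z\in\Sigma_\omega).
\]
The Kronecker sum \eqref{eq:kronsum} is \emph{$(\omega,M)$-admissible} if two conditions hold.
\begin{enumerate}
\item Each semigroup $e^{-tA_i}$ has a measurable kernel $p^{(i)}_t(x,y)$ which, for every $x$, extends to an $(\omega,M)$-density.
\item The semigroup $e^{-t\cA}=\bigotimes_ie^{-tA_i}$ satisfies $\norm{e^{-\tau\cA}}=1/e$ for some $\tau>0$.
\end{enumerate}
\end{definition}

For matrices we use the counting measure. The first condition then says that $A_i$ has nonpositive off-diagonal entries and nonnegative row sums, and that $\norm{e^{-zA_i}}\le M$ on $\Sigma_\omega$. The second says that $\cA$ is invertible.

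The fractional power is given pointwise by
\begin{equation}\label{eq:laplace}
\cA^{-\alpha}c=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}e^{-t\cA}c\;dt .
\end{equation}
The semigroup law gives $\norm{e^{-t\cA}}\le\min\{1,e^{1-t/\tau}\}$. Positivity gives $e^{-t\cA}1\ge e^{-\tau\cA}1$ for $t\le\tau$. Since $\Gamma(1+\alpha)\le1$, it follows that
\begin{equation}\label{eq:normtau}
e^{-1}\tau^\alpha\le\norm{\cA^{-\alpha}}=\norm{\cA^{-\alpha}1}\le e\,\tau^\alpha .
\end{equation}

We call $\cA$ a \emph{model Laplacian} if each $A_i$ is either $-d^2/dx^2$ on $(0,1)$ with Dirichlet conditions, or a positive multiple of $\operatorname{tridiag}(-1,2,-1)$. In both cases $e^{-zA_i}v$ is a convolution of the odd periodic extension of $v$. Up to a rescaling of $z$, the convolution kernels are
\begin{equation}\label{eq:kernels}
g_z(y)=(4\pi z)^{-1/2}e^{-y^2/(4z)}\quad(y\in\mathbb R)
\qquad\text{and}\qquad
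e^{-2z}I_y(2z)\quad(y\in\mathbb Z),
\end{equation}
where $I_y$ is the modified Bessel function.

Both kernels are $(\pi/4,M)$-densities of mass one, with an absolute constant $M$. The first has $L^1$ norm $(\cos\arg z)^{-1/2}$. The second consists of the Fourier coefficients of $f(\xi)=e^{-2z(1-\cos\xi)}$. On $\Sigma_{\pi/4}$ we have $|f|\le1$, $\norm f_{L^2}\le C|z|^{-1/4}$ and $\norm{f'}_{L^2}\le C|z|^{1/4}$. The bound then follows from Carlson's inequality $\sum_{y\ne0}|\hat f(y)|\le C\norm f_{L^2}^{1/2}\norm{f'}_{L^2}^{1/2}$. So model Laplacians are $(\pi/4,M)$-admissible, uniformly in the mesh size. Moreover, neither kernel vanishes in $\Sigma_{\pi/4}$, because the zeros of $I_y$ lie on the imaginary axis \cite[Chapter XV]{watson}.

\subsection{Complex times}

The accuracy of a quadrature rule for \eqref{eq:laplace} is governed by the size of $e^{-z\cA}c$ for $\arg z=\theta\ne0$. Cauchy's estimate bounds each Kronecker factor by $1+\mathcal O(|\theta|)$. For the Gaussian kernel, the classical formula above gives $1+\mathcal O(\theta^2)$. We show that positivity alone forces this improvement. The main step is Glaeser's inequality for nonnegative functions \cite{glaeser}.

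\begin{lemma}\label{lem:complex}
Let $p$ be an $(\omega,M)$-density, and let $z=te^{i\theta}$ with $t>0$.
\begin{enumerate}
\item[(a)] If $|\theta|\le\omega/4$, then $\int|p_z|\le1+144M\theta^2/\omega^2$.
\item[(b)] Assume also that $p$ has mass one at all positive times and has no zeros. If $0<|\theta|\le\omega/(48M)$ and $v$ is real with $\norm v\le1$, then
\[
\Big|\int p_zv\Big|\le1+6Me^{-\pi\omega/(64|\theta|)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For each $y$ put $f(\zeta)=p_{te^\zeta}(y)$ and $E=E(y)=\max_{|\zeta|\le\omega/2}|f(\zeta)|$. By Cauchy's formula, $E$ is at most three times the mean of $|f|$ over the circle $|\zeta|=3\omega/4$. Hence $\int E\le3M$.

(a) We may assume $E(y)>0$. We have $|f'(0)|\le2E/\omega$, and $|f''|\le B:=32E/\omega^2$ on $|\zeta|\le\omega/4$. The real point $\xi=-f'(0)/B$ lies in this disc, so
\[
0\le f(\xi)\le f(0)+\xi f'(0)+\tfrac12B\xi^2=f(0)-\frac{f'(0)^2}{2B}.
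\]
It follows that $|f(0)+i\theta f'(0)|^2\le f(0)^2+2B\theta^2f(0)\le(f(0)+B\theta^2)^2$. Taylor's formula now gives $|f(i\theta)|\le f(0)+\frac32B\theta^2$. We conclude by integrating in $y$.

(b) Put $\Lambda=\log(E/f(0))\ge0$ and $\eta=8|\theta|/\omega\le\frac12$. The function $\log(f/f(0))$ is holomorphic, vanishes at $0$, and has real part at most $\Lambda$ on $|\zeta|\le\omega/2$. The Borel--Carath\'eodory inequality yields
\[
|\log(f(i\theta)/f(0))|\le\eta\Lambda .
\]
Let $\mathcal E$ be the set of $y$ with $\eta\Lambda>\pi/4$. Outside $\mathcal E$ we have $|\arg p_z|\le\pi/4$. On $\mathcal E$ we have $|p_z|\le Ee^{-(1-\eta)\Lambda}\le Ee^{-\pi/(8\eta)}$.

Choose $|\varphi|\le\pi/2$ so that $e^{i\varphi}\int p_zv$ is real. Since $v$ is real,
\[
\Big|\int p_zv\Big|\le\int|\Re(e^{i\varphi}p_z)|=:J .
\]
Suppose that $|\varphi|\le\pi/4$. Then $\Re(e^{i\varphi}p_z)\ge0$ outside $\mathcal E$. By analytic continuation $\int p_z=1$, so
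\[
J\le\cos\varphi+2\int_{\mathcal E}|p_z|\le1+6Me^{-\pi/(8\eta)} .
\]
Suppose instead that $|\varphi|>\pi/4$. The Schwarz lemma gives $|p_z-p_t|\le4E|\theta|/\omega$, and so $J\le2^{-1/2}+12M|\theta|/\omega<1$.
\end{proof}

\subsection{Sinc quadrature}

We use the following standard estimate \cite[Theorem 5.1]{tw}. Let $F$ be holomorphic in the strip $|\Im s|<\theta$ and tend to zero uniformly at both ends. Suppose that the integral of $|F|$ along each horizontal line in the strip is at most $Q$. Then
\begin{equation}\label{eq:trap}
\Big|\int_{\mathbb R}F-h\sum_{j\in\mathbb Z}F(jh)\Big|\le\frac{2Q}{e^{2\pi\theta/h}-1}.
\end{equation}
As in \cite{bm}, we apply the rule in the variable $\log t$. Given $\theta$, define
\begin{equation}\label{eq:sum}
S_\theta=\frac h{\Gamma(\alpha)}\sum_{-(L+3)/\alpha\le jh\le\log(4L)}t_j^\alpha\,e^{-t_j\cA},
\qquad h=\frac\theta L,\quad t_j=\tau e^{jh}.
\end{equation}
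For $\theta\le\frac12$ this sum has at most $4L^2/(\alpha\theta)$ terms.

\begin{lemma}\label{lem:quad}
Let $\cA$ be $(\omega,M)$-admissible, let $0<\theta\le\frac12$ with $3\theta<\omega$, and let $\norm c\le1$. If $\norm{e^{-z\cA}c}\le e^L$ for $|\arg z|\le3\theta$, then $\norm{\cA^{-\alpha}c-S_\theta c}\le\epsilon\norm{\cA^{-\alpha}}$.
\end{lemma}

\begin{proof}
Let $|\arg z|\le\theta$ and $z'=z-|z|/2$. Then $|\arg z'|\le\sin\theta/(\cos\theta-\frac12)\le3\theta$. The semigroup law extends to complex times by analytic continuation, so
\[
\norm{e^{-z\cA}c}=\norm{e^{-|z|\cA/2}e^{-z'\cA}c}\le e^{L+1-|z|/(2\tau)} .
\]
Fix a point $x$ and put $F(s)=e^{\alpha s}(e^{-\tau e^s\cA}c)(x)/\Gamma(\alpha)$. Then $(\cA^{-\alpha}c)(x)=\tau^\alpha\int_{\mathbb R}F$, and \eqref{eq:trap} applies with $Q=2e^{L+1}$.

On the real axis we use $\norm{e^{-t\cA}}\le\min\{1,e^{1-t/\tau}\}$ and $h\le\frac14$. The terms omitted on the left and on the right contribute at most
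\[
\frac1{\Gamma(\alpha)}\int_{-\infty}^{h-(L+3)/\alpha}e^{\alpha s}ds\le\tfrac32e^{-L-3}
\qquad\text{and}\qquad
\int_{\log(4L)-h}^\infty e^{1+s-e^s}ds\le e^{1-3L}.
\]
Since $L\ge2$, each of the three errors is at most $\frac13e^{-L-1}$. The claim follows from \eqref{eq:normtau}.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\cA$ be $(\omega,M)$-admissible, and let $\theta=\frac\omega{36}(1+Md/L)^{-1/2}$. Then
\[
\norm{\cA^{-\alpha}-S_\theta}\le\epsilon\norm{\cA^{-\alpha}},
\]
and $S_\theta$ has at most $\frac{144}{\alpha\omega}L^2\sqrt{1+Md/L}$ terms.
\end{theorem}

\begin{proof}
For $|\arg z|\le3\theta$, Lemma~\ref{lem:complex}(a) bounds the $L^1$ norm of each kernel $p_z^{(i)}(x,\cdot)$ by $1+L/d$. Hence $\norm{e^{-z\cA}}\le e^L$, and Lemma~\ref{lem:quad} applies to every $c$ with $\norm c\le1$.
\end{proof}

\begin{theorem}\label{thm:real}
There is an absolute constant $\theta_0>0$ with the following property. Let $\cA$ be a model Laplacian and $\theta=\theta_0/\log(2+d/L)$. Then, for every $c=c_1\otimes\dots\otimes c_d$ with bounded real factors,
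\[
\norm{\cA^{-\alpha}c-S_\theta c}\le\epsilon\norm{\cA^{-\alpha}}\norm c ,
\]
and $S_\theta$ has at most $\frac4{\alpha\theta_0}L^2\log(2+d/L)$ terms.
\end{theorem}

\begin{proof}
Normalize the factors so that $\norm{c_i}=1$. We apply Lemma~\ref{lem:complex}(b) to the kernels \eqref{eq:kernels} and to the odd periodic extensions of the $c_i$. If $\theta_0$ is small and $|\arg z|\le3\theta$, we obtain
\[
\norm{e^{-zA_i}c_i}\le1+6M(2+d/L)^{-\pi^2/(768\theta_0)}\le1+L/d .
\]
Thus $\norm{e^{-z\cA}c}\le e^L$, and Lemma~\ref{lem:quad} applies.
\end{proof}

\begin{remark}
By linearity, the error in Theorem~\ref{thm:real} is at most $\epsilon\norm{\cA^{-\alpha}}$ for any average of real separable functions bounded by one. An example is the test function $(1+x_1+\dots+x_d)^{-1}=\int_0^\infty e^{-\xi}\prod_ie^{-\xi x_i}\,d\xi$ of \cite{cr}.
\end{remark}

\section{Low-rank approximability}\label{sec:lowrank}

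\subsection{Low-rank tensor formats}

We use the same definitions for arrays and for functions, with bounded measurable complex factors. A function $v$ has \emph{CP rank} at most $r$ if it is a sum of $r$ separable functions. It has \emph{multilinear rank} at most $r$ if $v\in U_1\otimes\dots\otimes U_d$ with $\dim U_i\le r$. It has \emph{TT rank} at most $r$ if
\[
v(x)=G_1(x_1)G_2(x_2)\cdots G_d(x_d),
\]
where the \emph{cores} $G_i(x_i)$ are matrices with at most $r$ rows and columns \cite{oseledets}. All three ranks are subadditive. None of them increases when a Kronecker product of linear operators is applied.

\subsection{Rank bounds in the maximum norm}

\begin{theorem}\label{thm:ranks}
Let $\cA$ be $(\omega,M)$-admissible and $u=\cA^{-\alpha}c$. In each case below there is a function $v$ with $\norm{u-v}\le\epsilon\norm{\cA^{-\alpha}}\norm c$ and the stated rank. The constant $C$ depends only on $\alpha$, $\omega$ and $M$.
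\begin{enumerate}
\item[(i)] If $c$ has CP or TT rank at most $r$, then the same rank of $v$ is at most $CrL^2\sqrt{1+d/L}$.
\item[(ii)] If $\cA$ is a model Laplacian and $c$ is real and separable, then the CP and TT ranks of $v$ are at most $CL^2\log(2+d/L)$.
\item[(iii)] If $c$ has multilinear rank at most $r$, then the multilinear rank of $v$ is at most $CrL(L+\log d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii), take $v=S_\theta c$ from Theorems~\ref{thm:general} and~\ref{thm:real}.

For (iii), start from the sum of Theorem~\ref{thm:general} with accuracy $\epsilon/2$. Cover the points $\log t_j$ by $\mathcal O(L)$ intervals of length $\omega/2$. On each interval, the Taylor polynomial of $s\mapsto e^{-e^sA_i}$ of degree less than $n$ at the midpoint has error at most $2^{1-n}M$. This is at most $\epsilon^2/(C'd)$ for some $n=\mathcal O(L+\log d)$, where $C'$ is a large constant.

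Replace every factor $e^{-t_jA_i}$ by its Taylor approximant. Each Kronecker product changes by at most $2\epsilon^2/C'$, and the weights in \eqref{eq:sum} add up to $\mathcal O(L\tau^\alpha)$. By \eqref{eq:normtau}, the total change is at most $\frac\epsilon2\norm{\cA^{-\alpha}}$ if $C'$ is large enough. For each $i$, the new factors lie in one space of operators of dimension $\mathcal O(Ln)$, spanned by the Taylor coefficients. This gives the bound on the multilinear rank.
\end{proof}

\section{Lower bounds for the Laplacian on the cube}\label{sec:lower}

In this section $A=-d^2/dx^2$ on $(0,1)$ with Dirichlet conditions, and $\cA=\bigoplus_{i=1}^dA$. The constants $C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\alpha$. The letter $q$ denotes a positive integer, which will eventually be proportional to $L$.

Put $k=\lfloor d/2\rfloor$. We call $x_1,\dots,x_k$ the \emph{left} variables and the others the \emph{right} variables. Let $\rho(u,\delta)$ be the least $R$ such that $u$ is within $\delta$ of a sum of $R$ products $v(x_1,\dots,x_k)\,w(x_{k+1},\dots,x_d)$ of bounded measurable functions. Every function within $\delta$ of $u$ has CP rank and TT rank at least $\rho(u,\delta)$.

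\begin{lemma}\label{lem:test}
Let $\mu_1,\dots,\mu_m$ and $\mu'_1,\dots,\mu'_m$ be measures in the left and right variables, respectively, with total variation at most $\Theta$. If the matrix $U_{jl}=\iint u\,d\mu_j\,d\mu'_l$ satisfies $\sigma_{\min}(U)>m\Theta^2\delta$, then $\rho(u,\delta)\ge m$.
\end{lemma}

\begin{proof}
An approximant with $R$ terms gives a matrix of rank at most $R$ whose entries are within $\Theta^2\delta$ of those of $U$. Its spectral distance from $U$ is at most $m\Theta^2\delta$, so it is invertible.
\end{proof}

We shall need some standard facts on $\phi_r(t)=(e^{-tA}1)(r)$. This function decreases in $t$. It is therefore concave in $r$, and by symmetry $\phi_r\le\phi_{1/2}$. Since $1\ge\sin\pi x$, we have $\phi_{1/2}(t)\ge e^{-\pi^2t}$. The reflection principle gives
\begin{equation}\label{eq:refl}
1-2\erfc\Big(\frac r{2\sqrt t}\Big)\le\phi_r(t)\le1-\erfc\Big(\frac r{2\sqrt t}\Big),\qquad0<r\le\tfrac12 .
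\end{equation}
The time $\tau$ solves $\phi_{1/2}(\tau)^d=1/e$. So \eqref{eq:refl} and \eqref{eq:normtau} imply
\begin{equation}\label{eq:logd}
\tau\asymp\frac1{\log d},\qquad\norm{\cA^{-\alpha}}\asymp(\log d)^{-\alpha}.
\end{equation}

\subsection{The constant right hand side}

In this subsection $u=\cA^{-\alpha}1$, that is,
\[
u(x)=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}\prod_{i=1}^d\phi_{x_i}(t)\,dt .
\]
The first lemma uses geometrically spaced frequencies, in the manner of Newman \cite{newman}.

\begin{lemma}\label{lem:small}
If $2\le d\le e^q$, then $\rho(u,e^{-Cq})\ge q^2$.
\end{lemma}

\begin{proof}
Put $K=10qd$. For $1\le j\le q^2$, choose an odd integer $n_j$ with $|n_j-Ke^{j/q}|\le1$. Let $\mu_j$ have density $\frac{n_j\pi}2\sin(n_j\pi x_1)$ in $x_1$, and density $\frac\pi2\sin(\pi x_i)$ in each other left variable. Define $\mu'_j$ in the same way, with $x_d$ in place of $x_1$. These measures have total variation $n_j\le e^{Cq}$, and
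\[
U_{jl}=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}e^{-\pi^2(n_j^2+n_l^2+d-2)t}\,dt .
\]
Since $t^{\alpha-1}\ge e^{-t}$, the matrix $\Gamma(\alpha)U$ dominates, in the semidefinite order, the Cauchy matrix
\[
\Big[\frac1{\lambda_j+\lambda_l}\Big],\qquad\lambda_j=\pi^2\Big(n_j^2+\frac{d-2}2\Big)+\frac12 .
\]
The ratio $\lambda_j/(\pi^2K^2e^{2j/q})$ is within $3/K$ of one, so $\lambda_{j+1}/\lambda_j\ge e^{1/q}$. The $j$-th diagonal entry of the inverse of the Cauchy matrix is
\[
2\lambda_j\prod_{l\ne j}\Big(\frac{\lambda_j+\lambda_l}{\lambda_j-\lambda_l}\Big)^2
\le2\lambda_j\prod_{l\ge1}\coth^4\frac l{2q}\le2\lambda_je^{\pi^2q},
\]
where we used $\int_0^\infty\log\coth x\,dx=\pi^2/8$. Taking the trace gives $\sigma_{\min}(U)\ge e^{-Cq}$. We conclude by Lemma~\ref{lem:test}.
\end{proof}

The factor $\log d$ has a different origin. As a function of $\log t$, a high power $\phi_r^b$ falls from one to zero over a window of length about $1/\log b$. Varying $r$ produces about $q\log b$ disjoint windows, and each of them contributes $q$ to the rank.

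\begin{lemma}\label{lem:windows}
There is an absolute constant $D$ such that, if $d\ge Dq$ and $\log d\le e^q$, then $\rho(u,e^{-Cq})\gtrsim q^2\log(d/q)$.
\end{lemma}

\begin{proof}
Let $p_0,\dots,p_{q-1}$ be the orthonormal Legendre polynomials of $[\frac14,\frac34]$. There is an absolute constant $C_1\ge1$ such that, for every vector $\gamma$ with $|\gamma|\le1$, the moduli of the monomial coefficients of $\sum_j\gamma_jp_j$ add up to at most $C_1^q$. Put
\[
\eta=\frac1{80C_1},\qquad H=\log\frac2\eta,\qquad b=\Big\lfloor\frac k{3q}\Big\rfloor,\qquad t_0=\frac1{16\log(4d)},\qquad v_r=\Big(\frac{\phi_r}{\phi_{1/2}}\Big)^b .
\]
Then $0\le v_r\le1$. By \eqref{eq:refl} and $\erfc(x)\le e^{-x^2}$, we have $\phi_{1/2}(t)^d\ge\frac12$ for $t\le t_0$. By the choice of $D$, we may assume that $b$ exceeds any given absolute constant and that $\log b\asymp\log(d/q)$.

\emph{Step 1: the windows.} For $t\ge t_0$, the sine series of $\phi_r$ gives
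\[
\frac{\phi_r(t)}{\phi_{1/2}(t)}\le4r\sum_{n\ge1}e^{-(n^2-1)\pi^2t_0}\lesssim\frac r{\sqrt{t_0}} .
\]
Let $r_0\le\sqrt{t_0}$ be a small absolute multiple of $\sqrt{t_0}$. Then $v_r(t)\le2^{-b}\le\eta$ for $r\le r_0$ and $t\ge t_0$.

Define $\xi_0$ by $\erfc(\sqrt{\xi_0})=1/b$. For large $b$ we have $2H\le\frac12\log b\le\xi_0\le\log b$. For $r\le r_0$, consider the window
\[
J_r=\{t>0:|r^2/(4t)-\xi_0|\le H\}\subset(0,t_0].
\]
The function $e^\xi\erfc(\sqrt\xi)$ is decreasing. Hence $b\erfc(r/(2\sqrt t))$ is at most $e^{-H}$ to the left of $J_r$, and at least $e^H$ to its right. With \eqref{eq:refl} and the bound for $t\ge t_0$, this gives
\begin{equation}\label{eq:window}
v_r\ge1-\eta\quad\text{to the left of }J_r,\qquad v_r\le\eta\quad\text{to the right of }J_r .
\end{equation}

In the variable $s=\log t$, each window has length at most $8H/\log b$. We let $r$ run over the values
\[
r_0e^{-5Hj/\log b},\qquad0\le j<W:=\Big\lceil\frac{q\log b}{5H}\Big\rceil .
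\]
The corresponding windows are disjoint. Since $\log d\le e^q$, they lie in $[e^{-Cq},t_0]$, and $W\le e^{2q}$.

By Lemma~\ref{lem:complex}(b), the functions $\phi_r^b$ and $\phi_{1/2}^b$ are bounded by an absolute constant on a strip $|\Im s|\le1/(C\log b)$. Cauchy's estimate and the bound $\phi_{1/2}^b\ge\frac12$ then give
\begin{equation}\label{eq:speed}
|dv_r/ds|\lesssim\log b\qquad\text{on }J_r .
\end{equation}

\emph{Step 2: the test measures.} For $0\le n<3q$, consider the left point with $nb$ coordinates equal to $r$ and the others equal to $\frac12$. At this point $\prod_{i\le k}\phi_{x_i}=\phi_{1/2}^kv_r^n$. So a combination of point masses, of total variation at most $(8C_1)^q$, produces $\phi_{1/2}^kf_{r,j}$, where
\[
f_{r,j}=\big(4v_r(1-v_r)\big)^q\,p_j(v_r),\qquad0\le j<q .
\]
We do the same on the right. Then $U$ is the Gram matrix of the $Wq$ functions $f_{r,j}$ with respect to the measure $t^{\alpha}\phi_{1/2}(t)^d\,ds/\Gamma(\alpha)$. The density of this measure is at least $e^{-Cq}$ on every window.

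\emph{Step 3: the smallest eigenvalue.} Let $f=\sum_{r,j}\gamma_{r,j}f_{r,j}$, normalized so that the largest of the Euclidean norms $|\gamma_{r,\cdot}|$ is one. Let $r$ attain this maximum, and put $p=\sum_j\gamma_{r,j}p_j$. A time with $v_r\in[\frac14,\frac34]$ lies in $J_r$, and hence in no other window. At such a time, \eqref{eq:window} gives
\[
|f|\ge(\tfrac34)^q|p(v_r)|-W(4\eta C_1)^q\ge(\tfrac34)^q\big(|p(v_r)|-2^{-q}\big).
\]
The function $v_r$ sweeps all of $[\frac14,\frac34]$ within $J_r$, and $p$ has norm one in $L^2(\frac14,\frac34)$. By \eqref{eq:speed},
\[
\int_{J_r}|f|^2\,ds\gtrsim\frac{(3/4)^{2q}}{\log b}\ge e^{-Cq}.
\]
The whole coefficient vector has squared norm at most $W$. Therefore $\sigma_{\min}(U)\ge e^{-Cq}$, and Lemma~\ref{lem:test} gives $\rho(u,e^{-Cq})\ge Wq\gtrsim q^2\log b$.
\end{proof}

\begin{theorem}\label{thm:one}
There is a constant $C_\alpha$ with the following property. Let $\cA$ be the Dirichlet Laplacian on $(0,1)^d$, $d\ge2$, let $u=\cA^{-\alpha}1$, and let $\epsilon\le(\log2d)^{-C_\alpha}$. Then the least CP rank and the least TT rank of a function $v$ with $\norm{u-v}\le\epsilon\norm u$ are both of order
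\[
L^2\log(2+d/L),
\]
up to constants that depend only on $\alpha$.
\end{theorem}

\begin{proof}
Since $\norm u=\norm{\cA^{-\alpha}}$, the upper bound is Theorem~\ref{thm:ranks}(ii). For the lower bound take $q=\lfloor L/C'\rfloor$, where $C'$ is a large constant. If $C_\alpha$ is large enough, then $\log d\le e^q$ and $Dq\le e^q$. By \eqref{eq:logd}, $\epsilon\norm u$ is below the tolerances in the last two lemmas. We apply Lemma~\ref{lem:small} if $d<Dq$, and Lemma~\ref{lem:windows} otherwise.
\end{proof}

\begin{remark}
A restriction of this kind on $\epsilon$ is necessary. The product $\prod_i\phi_{x_i}(t)$ decreases in $t$. Hence a Riemann sum in the variable $t^\alpha$, over $0\le t\le CL\tau$, reaches accuracy $\epsilon\norm u$ with $\mathcal O(L/\epsilon)$ terms in every dimension.
\end{remark}

\subsection{Right hand sides of Tensor-Train rank two}

To reach the order $\sqrt d$, we use data whose heat evolution oscillates in $s=\log t$. For real $\beta$,
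\begin{equation}\label{eq:mellin}
\int_{\mathbb R}g_t(y)|y|^{i\beta}dy=\gamma(\beta)e^{i\beta s/2},\qquad
\gamma(\beta)=\frac{2^{i\beta}}{\sqrt\pi}\Gamma\Big(\frac{1+i\beta}2\Big).
\end{equation}
Here $|\gamma(\beta)|=\cosh(\pi\beta/2)^{-1/2}\ge e^{-\beta^2}$. A product of $d$ such factors with $\beta\asymp\sqrt{q/d}$ oscillates with frequency of order $\sqrt{qd}$, and its amplitude is at least $e^{-Cq}$.

We reserve the variable $x_d$ for a factor that makes the weight in \eqref{eq:laplace} nearly constant over an $s$-interval of length
\[
T:=q\log9 .
\]
This factor also suppresses the times at which the boundary is felt. In the next lemma, a \emph{contraction} is a matrix-valued function whose values have spectral norm at most one.

\begin{lemma}\label{lem:clock}
Let $B\ge1$ and $0<r\le\frac12$. There are a function $\psi$ with $\norm\psi\le1$, a number $\kappa\gtrsim(r/(Bq))^2\norm{\cA^{-\alpha}}$, and a positive measure $\nu$ on $(0,\infty)$ with the following properties. The implied constants do not depend on $B$.
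\begin{enumerate}
\item[(i)] If $f\ge0$ has period $T$ and $0\le\Lambda\le r^{-2}$, then
\[
\int f(\log t)e^{-\Lambda t}\,d\nu(t)\asymp\kappa\,9^{-\alpha q}\int_0^Tf(s)\,ds .
\]
\item[(ii)] Let $c=G_1(x_1)\cdots G_{d-1}(x_{d-1})\psi(x_d)$, where the cores are contractions. Let $x$ be a point with $x_d=\frac12$. Suppose that each $G_i$ agrees on $(x_i-r,x_i+r)\subset(0,1)$ with a contraction $G_i^0$ defined on $\mathbb R$. Then
\[
\Big|(\cA^{-\alpha}c)(x)-\int\prod_{i<d}(g_t*G_i^0)(x_i)\,d\nu(t)\Big|\le2\kappa e^{-Bq}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t_1=r^2/(4(\log d+Bq))$. Let $K$ be the least odd positive integer with $K^2\ge Bq/t_1$, and put $\kappa=K^{-2\alpha}$. Then $r^{-2}\le K^2\lesssim(Bq/r)^2\log d$, so the bound on $\kappa$ follows from \eqref{eq:logd}. With $a=1-9^{-\alpha}$, define
\[
\psi(x)=a\sum_{l=1}^q9^{\alpha(l-q)}\cos\big(3^lK\pi(x-\tfrac12)\big).
\]
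The cosines are eigenfunctions of $A$, because $3^lK$ is odd. Hence
\[
\chi(t):=(e^{-tA}\psi)(\tfrac12)=a\sum_{l=1}^q9^{\alpha(l-q)}e^{-9^lK^2\pi^2t}\le e^{-2K^2t}.
\]
We take $d\nu=t^{\alpha-1}\chi(t)\,dt/\Gamma(\alpha)$.

(i) Put $y_l=9^lK^2\pi^2t$. With respect to $ds$, the density of $e^{-\Lambda t}d\nu$ is a constant multiple of $\kappa9^{-\alpha q}\sum_{l=1}^qy_l^\alpha e^{-y_l-\Lambda t}$, and $0\le\Lambda t\le y_l$. Summing over the shifts $s\mapsto s+jT$, $j\in\mathbb Z$, turns the last sum into a quantity between $\sum_{l\in\mathbb Z}y_l^\alpha e^{-2y_l}$ and $\sum_{l\in\mathbb Z}y_l^\alpha e^{-y_l}$. Both are $\asymp1$, uniformly in $t$.

(ii) The matrices $(e^{-tA}G_i)(x_i)$ and $(g_t*G_i^0)(x_i)$ have norm at most one. They differ by at most $2\int_{|y|\ge r}g_t\le2e^{-r^2/(4t)}$. The two products over $i<d$ therefore differ by at most $\min\{2,2de^{-r^2/(4t)}\}$. This quantity times $e^{-K^2t}$ is at most $2e^{-Bq}$, both for $t\le t_1$ and for $t\ge t_1$. It remains to use $\int_0^\infty t^{\alpha-1}e^{-K^2t}dt=\Gamma(\alpha)\kappa$.
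\end{proof}

For the rest of this subsection we put
\[
m=\lceil q^{3/2}\sqrt d\,\rceil,\qquad k'=\lfloor(d-1)/2\rfloor .
\]
Apart from $x_d$, each side has at least $k'$ variables. A variable that we do not use gets a constant identity core and is evaluated at $\frac12$. Cores are set equal to the identity at the finitely many points where their formulas are undefined.

\begin{lemma}\label{lem:rankone}
If $3\le d\le e^q$, there is a separable complex $c$ with $\norm c\le1$ and
\[
\rho\big(\cA^{-\alpha}c,\;e^{-Cq}\norm{\cA^{-\alpha}}\big)\ge m .
\]
\end{lemma}

\begin{proof}
Divide $(0,1)$ into $m$ equal intervals with midpoints $\xi_1,\dots,\xi_m$. On the $j$-th interval put $G(x)=|x-\xi_j|^{i\beta_j}$, where $\beta_j=4\pi j/(Tk')$. Give the factor $G$ to $k'$ left variables and the factor $\overline G$ to $k'$ right variables. Give to $x_d$ the factor $\psi$ of Lemma~\ref{lem:clock}, with $r=1/(2m)$.

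Let $U_{jl}$ be the value of $\cA^{-\alpha}c$ when these left variables equal $\xi_j$, these right variables equal $\xi_l$, and $x_d=\frac12$. By \eqref{eq:mellin} and Lemma~\ref{lem:clock}(ii), $U_{jl}$ is within $2\kappa e^{-Bq}$ of
\[
\gamma(\beta_j)^{k'}\,\overline{\gamma(\beta_l)}^{\,k'}\int e^{2\pi i(j-l)(\log t)/T}\,d\nu(t).
\]
By Lemma~\ref{lem:clock}(i) and Parseval's identity, the matrix of the integrals has smallest eigenvalue $\gtrsim\kappa9^{-\alpha q}$. Also $k'\beta_j^2\lesssim m^2/(q^2d)\lesssim q$, so $|\gamma(\beta_j)|^{k'}\ge e^{-Cq}$. Thus
\[
\sigma_{\min}(U)\ge\kappa\,(e^{-Cq}-2me^{-Bq}),
\]
where $C$ does not depend on $B$. Since $m\le e^{Cq}$, a large constant $B$ gives $\sigma_{\min}(U)\ge e^{-Cq}\norm{\cA^{-\alpha}}$, with a larger $C$. We conclude by Lemma~\ref{lem:test}.
\end{proof}

This argument loses powers of $d$ in the tolerance, so it gives nothing when $\epsilon$ is fixed and $d\to\infty$. For that range we need exponentially many test points. We construct one right hand side of TT rank two whose heat evolution, read at suitable points, produces \emph{every} trigonometric polynomial of degree $m$ that is bounded by one.

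The tool is the following factorization. It is classical in the theory of lossless filters \cite{vaidyanathan}, and it underlies quantum signal processing \cite{haah,mw}. We include the short proof. Write
\[
Z(\vartheta)=\begin{bmatrix}e^{i\vartheta}&0\\0&e^{-i\vartheta}\end{bmatrix},\qquad
Y(\vartheta)=\begin{bmatrix}\cos\vartheta&-\sin\vartheta\\\sin\vartheta&\cos\vartheta\end{bmatrix}.
\]

\begin{lemma}\label{lem:qsp}
Let $f$ be a trigonometric polynomial of degree at most $m$ with $|f|\le1$. There are $V_0,\dots,V_{2m}\in SU(2)$ such that, for all real $\vartheta$,
\begin{equation}\label{eq:qsp}
f(\vartheta)=e_1^TV_0\,Z(\vartheta/2)\,V_1\cdots Z(\vartheta/2)\,V_{2m}\,e_1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta=e^{i\vartheta}$. By the Fej\'er--Riesz theorem, $\zeta^mf$ is the first component of a polynomial $w=\sum_{j=0}^nw_j\zeta^j$, with $n=2m$ and $w_j\in\mathbb C^2$, that has length one on the unit circle. The coefficient of $\zeta^n$ in $|w|^2$ vanishes, so $w_0\perp w_n$. Choose $V\in SU(2)$ with $V^*w_n\in\mathbb Ce_1$ and $V^*w_0\in\mathbb Ce_2$. Then $w=V\diag(\zeta,1)\,\tilde w$, where $\tilde w$ is a polynomial of degree at most $n-1$ with length one on the circle.

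After $2m$ such steps we reach a constant unit vector, which we write as $V_{2m}e_1$. The claim follows from $\diag(\zeta,1)=e^{i\vartheta/2}Z(\vartheta/2)$.
\end{proof}

\begin{lemma}\label{lem:ranktwo}
There is an absolute constant $q_0$ such that, if $q\ge q_0$ and $d>e^q$, some complex $c$ with $\norm c\le1$ and TT rank at most two satisfies
\[
\rho\big(\cA^{-\alpha}c,\;e^{-Cq}\norm{\cA^{-\alpha}}\big)\gtrsim m .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the right hand side.} Every matrix in $SU(2)$ has the form $Z(\varphi_1)Y(\varphi_2)Z(\varphi_3)$ with $|\varphi_j|\le\pi$. So \eqref{eq:qsp} is a product of $8m+3$ factors, in a pattern that does not depend on $f$. Among them are $6m+3$ \emph{control factors} $Z(\varphi)$ or $Y(\varphi)$, whose angles depend on $f$, and $2m$ \emph{signal factors} $Z(\vartheta/2)$.

To each factor we assign a group of $b=\lfloor k'/(8m+3)\rfloor$ consecutive variables. For large $q_0$ we have $b\ge1$ and $b\asymp d/m$. A variable in a control group gets the core
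\[
Z\big(4\pi(x-\tfrac12)/b\big)\qquad\text{or}\qquad Y\big(4\pi(x-\tfrac12)/b\big),
\]
according to the type of the factor. A variable in a signal group gets the core
\[
Z\big(\beta\log|x-\tfrac12|\big),\qquad\beta=\frac{2\pi}{bT}.
\]
Let $c_0$ be the $(1,1)$ entry of the ordered product of these cores. Let $c$ be the product of a copy of $c_0$ in the left variables, a copy of $c_0$ in the right variables, and $\psi(x_d)$. Here $\psi$ comes from Lemma~\ref{lem:clock} with $r=q^{-2}$. Then $c$ has TT rank at most two and its cores are contractions, so $\norm c\le1$.

\emph{Step 2: the values of the solution.} Evaluate all variables of a control group at $\frac12+\varphi/(4\pi)\in[\frac14,\frac34]$. After convolution with $g_t$, the product of its cores is $e^{-16\pi^2t/b}Z(\varphi)$ or $e^{-16\pi^2t/b}Y(\varphi)$. Evaluate all variables of a signal group at $\frac12$. By \eqref{eq:mellin}, the corresponding product is
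\[
|\gamma(\beta)|^b\,Z(\vartheta_t/2),\qquad\vartheta_t=\frac{2\pi\log t}T+2b\arg\gamma(\beta).
\]
Let $f$ and $f'$ be real trigonometric polynomials of degree at most $m$, bounded by one. Lemma~\ref{lem:qsp} provides a left point $x_f$ and a right point $x'_{f'}$, with last coordinate $\frac12$, for which Lemma~\ref{lem:clock}(ii) reads
\begin{equation}\label{eq:values}
\Big|(\cA^{-\alpha}c)(x_f,x'_{f'})-|\gamma(\beta)|^{4mb}\int f(\vartheta_t)f'(\vartheta_t)e^{-\Lambda t}\,d\nu(t)\Big|\le2\kappa e^{-Bq}.
\end{equation}
Here $\Lambda=32\pi^2(6m+3)/b$ is at most an absolute constant times $q^3$, so $\Lambda\le r^{-2}$ for large $q_0$. Moreover $mb\beta^2\lesssim m^2/(dq^2)\lesssim q$. It follows that
\[
\kappa':=|\gamma(\beta)|^{4mb}\,\kappa\,9^{-\alpha q}\,T\ge\kappa e^{-Cq},
\]
where $C$ does not depend on $B$.

\emph{Step 3: many separated rows.} Consider the Fej\'er kernel $F(\vartheta)=\frac1m\sum_{|j|<m}(1-|j|/m)e^{ij\vartheta}$. It is nonnegative, and its translates by the multiples of $2\pi/m$ add up to one. For $\sigma\in\mathbb R^m$ put
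\[
f_\sigma(\vartheta)=\sum_{l=1}^m\sigma_lF(\vartheta-2\pi l/m).
\]
Then $|f_\sigma|\le1$ for $\sigma\in\{\pm1\}^m$. By Parseval's identity and $\frac12\le(1-j/m)^2+(j/m)^2\le1$ for $0\le j<m$, the mean of $f_\sigma^2$ lies between $|\sigma|^2/(2m)$ and $|\sigma|^2/m$.

Let $\kappa'\mathfrak b(\sigma,\sigma')$ denote the term subtracted in \eqref{eq:values}, with $f=f_\sigma$ and $f'=f_{\sigma'}$. This defines a symmetric bilinear form $\mathfrak b$ on $\mathbb R^m$. By Lemma~\ref{lem:clock}(i), there are $a_1,a_2>0$, depending only on $\alpha$, such that
\[
a_1|\sigma|^2/m\le\mathfrak b(\sigma,\sigma)\le a_2|\sigma|^2/m .
\]

A Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ sign vectors. So there is a set $\mathcal S\subset\{\pm1\}^m$ with at least $e^{m/8}$ elements, any two of which differ in at least $m/4$ places. For distinct $\sigma,\sigma'\in\mathcal S$,
\[
\mathfrak b(\sigma-\sigma',\sigma)-\mathfrak b(\sigma-\sigma',\sigma')=\mathfrak b(\sigma-\sigma',\sigma-\sigma')\ge a_1 .
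\]
Thus, in the maximum norm, the rows of the matrix $[\mathfrak b(\sigma,\sigma')]_{\sigma,\sigma'\in\mathcal S}$ are bounded by $a_2$ and have mutual distances at least $a_1/2$.

\emph{Step 4: the rank.} We finish with a volume argument that is familiar from the study of approximate rank; see \cite{alsv}. Fix a constant $B$ so large that $2\kappa e^{-Bq}\le a_1\kappa'/16$. Then $\kappa'\ge e^{-Cq}\norm{\cA^{-\alpha}}$.

Suppose that a sum of $R$ products is within $a_1\kappa'/16$ of $\cA^{-\alpha}c$. Evaluate it at the points $(x_{f_\sigma},x'_{f_{\sigma'}})$, with $\sigma,\sigma'\in\mathcal S$, and divide by $\kappa'$. We get a matrix of rank at most $R$ whose entries are within $a_1/8$ of $\mathfrak b(\sigma,\sigma')$. Its rows are bounded by $2a_2$ and have mutual distances at least $a_1/4$. They lie in a space of real dimension at most $2R$. Comparing volumes gives
\[
e^{m/8}\le(1+16a_2/a_1)^{2R},
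\]
and so $R\gtrsim m$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are constants $\epsilon_0,C_\alpha>0$, depending only on $\alpha$, with the following property. Let $\cA$ be the Dirichlet Laplacian on $(0,1)^d$, $d\ge2$, and let $\epsilon\le\epsilon_0$. Then there is a complex $c$, with $\norm c\le1$ and TT rank at most two, such that every $v$ with $\norm{\cA^{-\alpha}c-v}\le\epsilon\norm{\cA^{-\alpha}}$ has CP rank and TT rank at least
\[
C_\alpha^{-1}L^2\sqrt{1+d/L}.
\]
If $\epsilon\le d^{-C_\alpha}$, then $c$ can be chosen separable.
\end{theorem}

\begin{proof}
Take $q=\lfloor L/C'\rfloor$ with a large constant $C'$, and take $\epsilon_0$ so small that $q\ge\max\{q_0,3\}$. If $d\le q$, use $c=1$, Lemma~\ref{lem:small} and \eqref{eq:logd}. If $q<d\le e^q$, use Lemma~\ref{lem:rankone}. If $d>e^q$, use Lemma~\ref{lem:ranktwo}. In each case the rank is $\gtrsim q^2\sqrt{1+d/q}\asymp L^2\sqrt{1+d/L}$. The third case does not occur when $\epsilon\le d^{-C_\alpha}$ and $C_\alpha$ is large.
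\end{proof}

\begin{remark}
Real data give the same order. The real and imaginary parts of $c$ have TT rank at most four, and one of them needs at least half the stated TT rank at half the tolerance.

The theorem also bounds the Kronecker rank of the operator. A sum of $N$ Kronecker products maps $c$ to a function of TT rank at most $2N$. So, for $\epsilon\le\epsilon_0$, the least $N$ for which such a sum is within $\epsilon\norm{\cA^{-\alpha}}$ of $\cA^{-\alpha}$ is of order $L^2\sqrt{1+d/L}$. The sum \eqref{eq:sum} attains this order.
\end{remark}

\subsection{Connection with finite differences}

For fixed $d$ and $\epsilon$, the lower bounds of Theorems~\ref{thm:one} and~\ref{thm:lower} also hold for finite differences on every sufficiently fine uniform grid, with sampled data and with $\epsilon/2$ in place of $\epsilon$.

To see this, note that each core used above is bounded and has finitely many discontinuities. Its discrete sine coefficients are therefore bounded Riemann sums that converge to the continuous coefficients. The $n$-th discrete eigenvalue is at least $4n^2$ and tends to $\pi^2n^2$. Hence the discrete heat evolution of each core converges uniformly for every $t>0$. Dominated convergence in \eqref{eq:laplace} shows that the discrete solutions, extended as piecewise constant functions, converge uniformly to $\cA^{-\alpha}c$. The case $c=1$ shows that the operator norms converge as well. Piecewise constant extension does not increase ranks, and the claim follows. The upper bounds hold on every uniform grid.

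\section{Conclusions and outlook}\label{sec:concl}

For the Dirichlet Laplacian on the cube, pointwise accuracy multiplies the familiar rank $L^2$ by a factor that grows with $d$. For $\epsilon\le\epsilon_0$, this factor is of order $\sqrt{1+d/L}$ for the worst right hand side of TT rank two. For $\epsilon\le(\log2d)^{-C_\alpha}$, it is of order $\log(2+d/L)$ for the worst real separable right hand side, and $c=1$ already attains it. In both cases a trapezoidal exponential sum is optimal up to a constant, among all CP and TT approximants. Its nodes must be scaled by the decay time $\tau$ of the semigroup in the maximum norm, and its step must shrink with $d$.

We have not optimized the constants, and we report no numerical experiments. Three questions remain open. The first is the worst-case rank for complex separable data when $\epsilon$ is fixed and $d\to\infty$. The second is whether Theorem~\ref{thm:real} holds for all admissible operators, since our proof uses kernels without zeros. The third is the sharp rank in $L^p$ for $2<p<\infty$, which should connect the present bounds with those of \cite{cr}.

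\end{document}
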